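\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\title{On serving $r$ requests with $r+k^{\eps}$ queries:\\ robust batch codes of polynomial length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust batch code encodes $k$ symbols so that any $r$ of them can be recovered with $m$ queries, despite adversarial erasures. Ramakrishnan and Wootters showed that for $m=r$ one cannot do much better than repeat the message unless $r$ is close to $k$, and asked what happens for $m>r$. We show that a few extra queries change the answer completely. For every fixed $\eps>0$, every finite field $\F_q$ and all large $k$, there is a linear code of polynomial length that tolerates nearly a $1-1/q$ fraction of erasures and serves \emph{any} $r$ requests with $r+k^{\eps}$ queries. To our knowledge, no code of polynomial length was known to achieve even $m=O(r)$ for $r\le k^{1-\Omega(1)}$ against a constant fraction of erasures.

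More generally, for $k^\eps\le\rho\le k/2$, the best rate of a linear code that achieves $m=r+\rho$ for every $r$, against this fraction of erasures, lies between $(\rho/k)^{O(1)}$ and $O(\rho/k)$. The method also handles errors. Over fields of size at least $k^3$, we obtain locally decodable codes of polynomial length in which $3r+k^\eps$ adaptive queries recover any $r$ symbols, with high probability, from a $1/100$ fraction of errors.
\end{abstract}

\section{Introduction}
Suppose that a message $x\in\F^k$ is stored as a codeword in $\F^n$, and that an adversary erases a constant fraction of the codeword. A user has $r$ \emph{requests}, each for one symbol of $x$, and wants to serve them with few \emph{queries} to the surviving symbols. For $r=1$ this is the problem of local decoding, and it is expensive. All known codes with a constant number of queries have superpolynomial length, and for linear codes with two queries exponential length is necessary~\cite{GKST06,DS07}. For $r=k$ there is no overhead at all, since an MDS code serves $k$ requests with $k$ queries.

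Ramakrishnan and Wootters~\cite{RW18} asked how large $r$ has to be before it pays to serve the requests together. To study this they defined \emph{robust batch codes}, which serve any $r$ requests with $m$ queries despite any $d$ erasures. For $m=r$ their answer is negative. Their main theorem implies
\begin{equation}\label{eq:rw}
n>(k-r)\,d,
\end{equation}
so a constant fraction of erasures cannot be tolerated, at any length, unless $r=k-O(1)$. They left open the case $m>r$, for instance $m=10r$, as well as the case of errors. We study the following form of their question.

\begin{question}\label{q:main}
Can a code of polynomial length tolerate a constant fraction of erasures, or of errors, and serve an arbitrary set of $r\ll k$ requests with $O(r)$ queries?
\end{question}

One might expect a positive answer to require constant-query locally decodable codes (LDCs) of polynomial length, whose existence is a long-standing open problem. Our main result is that the answer is yes as soon as $r\ge k^{\eps}$, for any fixed $\eps>0$, with a restriction on the field in the case of errors.
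\begin{itemize}
\item For erasures, over any finite field, $m=r+k^\eps$ queries suffice (Theorem~\ref{thm:main}). The $k^\eps$ extra queries do not depend on the requests. Once they have been made, every message symbol costs one query.
\item For errors, over fields of size at least $k^3$, $m=3r+k^{\eps}$ adaptive queries suffice (Theorem~\ref{thm:errors}).
\end{itemize}
For erasures we also show that the best rate of a linear code is polynomially related to $\rho/k$, where $\rho\ge k^\eps$ is the number of extra queries allowed for every $r$ (Theorems~\ref{thm:main} and~\ref{thm:lower}).

The construction is short. Each codeword symbol is a sum of many message symbols, whose addresses are produced by a Nisan--Wigderson generator. By changing part of the seed, the decoder can steer one summand to any address it likes, while each of the other summands depends on only a few bits of that address. However many other summands there are, \emph{their sum} is a low-degree polynomial in the address, and it can be learned once for all the requests. We can therefore afford more summands than there are message symbols. Then a typical codeword position is useful for every request, and the adversary cannot target any of them.

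\textbf{Outline.} Section~\ref{sec:defs} contains definitions and Section~\ref{sec:related} discusses earlier work. We state our results in Section~\ref{sec:main} and prove them in Sections~\ref{sec:proof}--\ref{sec:errors}.

\section{Robust batch codes and hints}\label{sec:defs}
Throughout, $\F$ is a finite field of size $q$ and $[n]=\{1,\dots,n\}$. All codes are linear maps $\cC:\F^k\to\F^n$, and the \emph{rate} is $k/n$. Each position of the codeword is a linear form in $x$. A set $J\subseteq[n]$ \emph{determines} $x_v$ if $x_v$ is a function of $\cC(x)|_J$. Equivalently, $x_v$ is in the span of the forms in $J$; equivalently again, $\cC(x)|_J=0$ implies $x_v=0$.

\begin{definition}[\cite{RW18}]\label{def:rbc}
$\cC$ is an $(r,m,d)$-\emph{robust batch code} if for all $I\subseteq[k]$ with $|I|=r$ and all $D\subseteq[n]$ with $|D|\le d$, some $J\subseteq[n]\setminus D$ with $|J|\le m$ determines $x_v$ for every $v\in I$.
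\end{definition}

Our codes have a stronger property.

\begin{definition}\label{def:hint}
$\cC$ has \emph{hints of size $\rho$ against $d$ erasures} if for every $D\subseteq[n]$ with $|D|\le d$ there is a set $H\subseteq[n]\setminus D$ with $|H|\le\rho$, such that each $x_v$ is determined by $H$ together with at most one further position outside $D$.
\end{definition}

Such a code is an $(r,r+\rho,d)$-robust batch code for every $r\le k$ simultaneously, and the requests may even arrive one at a time. As in~\cite{RW18}, we count only queries and make no claims about running time.

\section{Related Work}\label{sec:related}
Several lines of work come close to Question~\ref{q:main}. We describe what they achieve and which of their ideas we use.

\paragraph{Batch codes and cooperative repair}
Batch codes~\cite{IKOS04} spread the queries for $r$ requests over many servers, but need not tolerate erasures. Codes with cooperative local repair~\cite{RMV15} recover $d$ erased symbols jointly, and expander codes~\cite{SS96} do this at constant rate with $O(d)$ queries. This gives $m=r+O(d)$, which is useful only when few symbols are erased. We use such a code as an outer code in Section~\ref{sec:rate}.

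\paragraph{Locally decodable codes}
Repeating a single-request decoder multiplies its cost by $r$. The constant-query codes of Efremenko~\cite{Efr12}, and the recent codes of length $2^{2^{O((\log\log k)^2)}}$ in~\cite{PSM26}, give $m=O(r)$ for erasures, but at superpolynomial length. At polynomial length, Reed--Muller codes need polylogarithmically many queries per request.

\paragraph{Amortized local decoding}
The work closest to ours in its goal is that of Cramer, Xing and Yuan~\cite{CXY16} and of Blocki and Zhang~\cite{BZ25,BZ26}. The first decodes $r$ symbols of a Reed--Muller code with $O(q^2r)$ queries. There $q$ exceeds the degree, so it is unbounded when the length is polynomial. Blocki and Zhang observe that in the Hadamard code one query can be shared by all the requests. This is a hint in our sense, at exponential length. They also obtain constant rate and $m=O(r)$ for \emph{consecutive} requests, provided that there is a secret key or a resource-bounded channel~\cite{BZ25}, or that the decoder may give up~\cite{BZ26}. We allow arbitrary requests and use none of these relaxations.

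\paragraph{Private information retrieval}
Tabulating the answers of a PIR scheme gives a code whose length is exponential in the length of the PIR queries. The schemes of~\cite{FIKW22} have download rate close to one, which corresponds to $m$ close to $r$, but their queries have superlogarithmic length. Fetching a reusable hint and then a single sum per request is the pattern of offline/online PIR~\cite{CK20}. Answers consisting of the coefficients of a low-degree polynomial appear in~\cite{BIK05,WY07}.

\paragraph{Hardness amplification}
The work closest to ours in technique is the derandomized XOR lemma of Impagliazzo and Wigderson~\cite{IW97}, viewed as a code~\cite{Tre03}. The map in Lemma~\ref{lem:views} is a version of their encoding, and steering one summand is the reconstruction argument of Nisan and Wigderson~\cite{NW94}. In those works the decoder is given a separate table for each of the other summands. The number of summands must then be much smaller than the message length, and only most of the message is recovered. Replacing the tables by one polynomial removes both limitations.

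\section{A few extra queries suffice}\label{sec:main}
We now state our results and discuss them in a few parameter regimes.

\begin{theorem}\label{thm:main}
For all $\eps\in(0,1)$ and $\eta\in(0,\frac12)$ there are $C$ and $k_0$ such that the following holds. For every finite field $\F$, every $k\ge k_0$ and every $\rho$ with $k^\eps\le\rho\le k/2$, there is a linear code $\cC:\F^k\to\F^n$ with
\[ n\le k\,(k/\rho)^{C} \]
that has hints of size $\rho$ against $d=(1-\frac1q-\eta)n$ erasures. In particular, $\cC$ is an $(r,r+\rho,d)$-robust batch code for every $r\le k$.
\end{theorem}

The fraction $1-1/q$ is optimal by the Plotkin bound. A polynomial dependence on $k/\rho$ is also necessary.

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1)$, $\rho\ge1$ and $k\ge3/\delta$. If a linear code $\cC:\F^k\to\F^n$ is an $(r,r+\rho,\delta n)$-robust batch code for every $r\le k$, then
\[ n\ge\frac{\delta^3}{216}\cdot k\,(k/\rho). \]
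\end{theorem}

First take $\rho=k^\eps$. The length is polynomial, and $m=(1+o(1))r$ whenever $r\gg k^\eps$. Repeating a codeword preserves the fraction of erasures tolerated, since some copy is erased no more than the average. So for every $d\ge k^{C+1}$ we obtain length $n=O(d)$, whereas \eqref{eq:rw} requires $n=\Omega(kd)$ when $m=r\le k/2$. For $m=\lambda r$, the benchmark proposed in~\cite{RW18} is $n=k(d/\lambda+1)$. For any constant $\lambda>1$ and these values of $d$, we improve on it by a factor $\Omega(k)$ once $r\ge k^\eps/(\lambda-1)$. No larger order of improvement is possible, because $n>d$.

Next take $\rho=k^{1-\gamma/C}$ for a small constant $\gamma$. The length is at most $k^{1+\gamma}$, and batches of size $r\gg\rho$ cost $1+o(1)$ queries per request. At this length a single request needs $\Omega(1/\gamma)$ queries, by the argument of Katz and Trevisan~\cite{KT00}. Thus batching lowers the cost per request by an arbitrarily large constant factor, with $r$ polynomially smaller than $k$.

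Finally we consider errors. Here the decoder is randomized, and it has query access to a word that differs from $\cC(x)$ in unknown positions.

\begin{theorem}\label{thm:errors}
For every $\eps\in(0,1)$ there is a $C$ such that for all large $k$ and every finite field $\F$ there is a linear code $\cC:\F^k\to\F^n$ with $n\le k^C$ and the following decoders. Both work for every $x$, every set $I$ of $r$ requests, and every pattern of at most $n/100$ errors.
\begin{enumerate}
\item[(a)] A nonadaptive decoder makes at most $r+k^\eps$ queries, and for each $v\in I$ its output for $x_v$ is correct with probability at least $0.9$.
\item[(b)] If $q\ge k^3$, an adaptive decoder makes at most $3r+k^\eps$ queries and outputs all of $x|_I$ correctly with probability $1-O((\log k)/k)$.
\end{enumerate}
\end{theorem}

In the language of~\cite{BZ25}, part (b) gives amortized LDCs for arbitrary sets of at least $k^\eps$ requests, with polynomial length, constant error tolerance and constant amortized locality, over symbols of $O(\log k)$ bits.

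\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We first build a code that contains many copies of the message, each disturbed by a low-degree polynomial. From it we derive the case $\rho=k^\eps$, and then we shorten the code for larger $\rho$.

\subsection{Copies of the message}

\begin{lemma}\label{lem:views}
For every $\beta>0$ there is an integer $w$ such that the following holds. Let $L\ge1$, $Z=\{0,1\}^L$ and $K=2^L$. Over any $\F$, there are a set $\Omega$ of size $N=K^{w+6}$, a linear map $E:\F^Z\to\F^\Omega$, a subspace $\cP\subseteq\F^Z$ of dimension at most $K^\beta$, and a family of injections $V:Z\to\Omega$, called \emph{views}, such that:
\begin{enumerate}
\item[(i)] for every $g\in\F^Z$ and every view $V$ there is a $P\in\cP$ with
\[ E(g)_{V(z)}=g(z)+P(z)\quad\text{for all }z\in Z; \]
\item[(ii)] for every $z\in Z$ and $D\subseteq\Omega$, a uniformly random view satisfies
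$\Pr[V(z)\in D]\le |D|/N+1/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\alpha\in(0,\frac12)$ whose binary entropy is at most $\beta$. Let $\cP$ be the space of multilinear polynomials over $\F$ of degree at most $\alpha L$ in the bits of $z$. Its dimension is $\sum_{j\le\alpha L}\binom Lj\le K^\beta$, and it contains every function that depends on at most $\alpha L$ bits.

Let $w=\lceil16^{1/\alpha}\rceil$ and $T=K^3$. A word in $[w]^L$ agrees in more than $\alpha L$ coordinates with at most $2^Lw^{(1-\alpha)L}$ words. Since $(w^\alpha/2)^L\ge T$, we can greedily choose $a_1,\dots,a_T\in[w]^L$ so that any two agree in at most $\alpha L$ coordinates.

Identify $[T]$ with the field of size $2^{3L}$. Each pair $(\xi,\zeta)$ in this field defines a function $h:[T]\to Z$, where $h(j)$ consists of the first $L$ bits of $\xi j+\zeta$. We regard the $K^6$ pairs as distinct choices of $h$. For a random $h$, the values $h(j)$ are uniform and pairwise independent.

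Let $\Omega$ be the set of pairs $\omega=(p,h)$, where $p$ is an $L\times w$ array of bits. A word $a\in[w]^L$ selects one cell in each row of $p$, and we write $p[a]\in Z$ for the contents of these cells. Define
\begin{equation}\label{eq:enc}
z_j(\omega)=p[a_j]\oplus h(j),\qquad E(g)_\omega=\sum_{j=1}^Tg\bigl(z_j(\omega)\bigr).
\end{equation}

A view $V$ is specified by an \emph{index} $i\in[T]$, a choice of $h$, and the contents of all cells of $p$ not selected by $a_i$. The position $V(z)$ is obtained by filling in the remaining cells so that $p[a_i]=z\oplus h(i)$.

At $\omega=V(z)$, the $i$th summand in \eqref{eq:enc} is $g(z)$. For $j\ne i$, the words $a_j$ and $a_i$ select at most $\alpha L$ common cells. So the $j$th summand depends on at most $\alpha L$ bits of $z$, and it lies in $\cP$. The sum of these summands lies in $\cP$ too, which proves (i).

For (ii), note that there are $TN/K$ views. Given $z$, $\omega$ and $i$, there is exactly one view of index $i$ with $V(z)=\omega$ if $z_i(\omega)=z$, and there is none otherwise. Hence
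\begin{equation}\label{eq:joint}
\Pr[V\text{ has index }i,\ V(z)=\omega]=\frac K{TN}\,\mathbf 1[z_i(\omega)=z].
\end{equation}
Thus $\Pr[V(z)=\omega]=\nu(\omega)/N$, where
\[ \nu(\omega)=\frac KT\sum_{i=1}^T\mathbf 1[z_i(\omega)=z]. \]
For a uniform $\omega$, the addresses $z_i(\omega)$ are uniform and pairwise independent. So $\nu$ has mean $1$ and variance at most $K/T=K^{-2}$. Therefore
\[ \Pr[V(z)\in D]\le\frac{|D|}N+\E|\nu-1|\le\frac{|D|}N+\frac1K.\qedhere \]
\end{proof}

\subsection{Codes of polynomial length}
To use a view we must learn $P$. We add a little redundancy to the message, so that $P$ can be read from the view itself.

\begin{lemma}\label{lem:base}
For all $\eps\in(0,1)$ and $\eta\in(0,\frac12)$ there are $C_0$ and $k_0$ such that, for every $\F$ and $k\ge k_0$, some linear code $\cC:\F^k\to\F^N$ with $N\le k^{C_0}$ has hints of size $k^\eps$ against $(1-\frac1q-\eta)N$ erasures.
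\end{lemma}

\begin{proof}
Let $k'\in[k,2k)$ and $M\in[k^{\eps/2},2k^{\eps/2})$ be powers of two. Apply Lemma~\ref{lem:views} with $K=k'M\le k^2$ and $\beta=\eps/8$. Then $N\le k^{2w+12}$, and
\[ \Delta:=\dim\cP\le k^{\eps/4}\le\sqrt M. \]
Identify $Z$ with $[k']\times[M]$, and put $M_0=(\frac1q+\frac\eta2)M$.

\begin{claim}\label{cl:sigma}
There is a $\sigma\in\F^M$ such that for all $v\in[k]$ and $P\in\cP$, the equation $\sigma(t)=P(v,t)$ holds for fewer than $M_0$ values of $t$.
\end{claim}

\begin{proof}
Choose $\sigma$ uniformly at random, and fix an ordering of $\cP$. Suppose that $\sigma$ agrees with $P(v,\cdot)$ on a set $S$ of size at least $M_0$. There is an $S_0\subseteq S$ of size at most $\Delta$ such that the values of any member of $\cP$ on $\{v\}\times S_0$ determine its values on $\{v\}\times S$. Let $P^*$ be the first member of $\cP$ for which $P^*(v,\cdot)$ agrees with $\sigma$ on $S_0$. Then $P^*(v,\cdot)$ agrees with $\sigma$ on $S$, and so in at least $M_0-\Delta\ge(\frac1q+\frac\eta4)M$ places outside $S_0$.

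For fixed $v$ and $S_0$, the polynomial $P^*$ depends only on $\sigma|_{S_0}$. By Hoeffding's inequality, this many agreements occur with probability at most $\exp(-\eta^2M/8)$. There are at most $k(M+1)^\Delta$ pairs $(v,S_0)$, so the total probability tends to zero as $k\to\infty$, uniformly in $q$.
\end{proof}

Define $\cC(x)=E(g_x)$, where $g_x(v,t)=\sigma(t)x_v$ and $x_v=0$ for $v>k$. By Lemma~\ref{lem:views}(i), for every $x$ and every view $V$ there is a $P\in\cP$ with
\begin{equation}\label{eq:row}
\cC(x)_{V(v,t)}=\sigma(t)\,x_v+P(v,t)\quad\text{for all }v,t.
\end{equation}
Call $\{V(v,t):t\in[M]\}$ the $v$th \emph{row} of $V$. Applying Claim~\ref{cl:sigma} to $-P/x_v$ gives the following property.
\begin{quote}
$(\ast)$ If $x_v\neq0$, then $\cC(x)$ has fewer than $M_0$ zeros in the $v$th row of any view.
\end{quote}
In particular, any $M_0$ or more positions of that row determine $x_v$.

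Now let $D$ be a set of at most $(1-\frac1q-\eta)N$ erasures. Say that $V$ is \emph{good for $v$} if at least $M_0$ positions of its $v$th row are unerased. By Lemma~\ref{lem:views}(ii), the expected unerased fraction of the $v$th row of a random view is at least $\frac1q+\eta-\frac1K\ge\frac1q+\frac{3\eta}4$. So a random view is good for $v$ with probability at least $\eta/4$. Let $u=\lceil8\eta^{-1}\ln k\rceil$. Since $k(1-\eta/4)^u<1$, there is a list of $u$ views that contains a good view for every $v\in[k]$.

We build the hint $H$ from these views. For each $V$ in the list, let
\[ G=\{(v,t):v\in[k],\ V\text{ is good for }v,\ V(v,t)\notin D\}. \]
Choose $G_0\subseteq G$ of size at most $\Delta$ such that the values of any member of $\cP$ on $G_0$ determine its values on $G$. For each $(v,t)\in G_0$, add to $H$ all unerased positions in the $v$th row of $V$. These positions determine $x_v$, and hence $P(v,t)$ by \eqref{eq:row}. So $H$ determines $P$ on $G_0$, and therefore on all of $G$. In total,
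\[ |H|\le u\Delta M\le2uk^{3\eps/4}\le k^\eps. \]

Finally, let $v\in[k]$ and let $V$ be a view in the list that is good for $v$. Claim~\ref{cl:sigma} with $P=0$ shows that $\sigma$ has fewer than $M_0$ zeros, so $\sigma(t)\ne0$ for some $(v,t)\in G$. By \eqref{eq:row}, $H$ and the single position $V(v,t)$ determine $x_v$.
\end{proof}

\subsection{Shorter codes for larger hints}\label{sec:rate}
We now prove Theorem~\ref{thm:main}. Put $R=k/\rho\ge2$. If $R\ge k^{1/4}$, then the code of Lemma~\ref{lem:base} has length at most $R^{4C_0}$ and we are done. So assume that $R<k^{1/4}$. We will apply Lemma~\ref{lem:base} to pieces of size
\[ B=\lceil B_0R^3\rceil\le k, \]
where $B_0$ is a large constant depending only on $\eta$.

The adversary can destroy some pieces entirely, so we need an outer code. We use a standard fact about sparse random graphs (see, e.g.,~\cite{SS96}). There are absolute constants $b$ and $\gamma_0>0$ such that, for large $k$, some bipartite graph with $2k$ left vertices and $k$ right vertices has the following properties: the right degrees are at most $b$, and for every nonempty set $U$ of at most $\gamma_0k$ left vertices, some right vertex has exactly one neighbor in $U$.

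Consider the words $y\in\F^{2k}$ that sum to zero on the neighbors of each right vertex. They form a space of dimension at least $k$, so we can encode $x$ linearly as such a word $y$, with the symbols of $x$ appearing among those of $y$. If $|U|\le\gamma_0k$, we can solve for the symbols in $U$ one at a time, using one right vertex for each. So $y|_U$ is determined by at most $b|U|$ symbols outside $U$.

Let $s=\lceil2k/B\rceil\le3k/B$, and pad $y$ with zeros to length $sB$. Put
\[ \ell=\lceil5\eta^{-1}\ln B\rceil,\qquad f=\lceil4s/\eta\rceil\le15k/(\eta B). \]
For large $B_0$ we have $f\le\gamma_0k$.

\begin{claim}\label{cl:cover}
There are $\ell$ partitions of $[sB]$, each into $s$ pieces of size $B$, such that any $\eta/2$ fraction of the $\ell s$ pieces cover all but fewer than $f$ elements of $[sB]$.
\end{claim}

\begin{proof}
Choose the partitions independently and uniformly, with labeled pieces. Fix a set of labels containing a fraction $\phi_j$ of the labels of the $j$th partition, where $\sum_j\phi_j\ge\eta\ell/2$. A fixed set of $f$ elements avoids all of these pieces with probability at most $\prod_j(1-\phi_j)^f\le\exp(-\eta\ell f/2)$. There are at most $2^{\ell s}\le\exp(\eta\ell f/4)$ sets of labels, and at most $(esB/f)^f\le B^f\le\exp(\eta\ell f/5)$ sets of $f$ elements. The claim follows from the union bound.
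\end{proof}

Encode the restriction of $y$ to each of the $\ell s$ pieces with the code of Lemma~\ref{lem:base}, taking the parameters there to be $1/2$ and $\eta/2$. The total length is
\[ n\le\ell sB^{C_0}\le3k\ell B^{C_0}\le kR^C \]
for a suitable constant $C$, because $R\ge2$.

Suppose that at most $(1-\frac1q-\eta)n$ positions are erased. Call a piece \emph{alive} if at most a $1-\frac1q-\frac\eta2$ fraction of its encoding is erased. By Markov's inequality, at least an $\eta/2$ fraction of the pieces are alive. By Claim~\ref{cl:cover}, the set $U$ of coordinates that lie in no alive piece has size less than $f$. So $y|_U$ is determined by a set $U'$ of at most $bf$ coordinates outside $U$.

Let $H$ contain a hint of size at most $\sqrt B$ for each alive piece. Given $H$, every symbol of $y$ outside $U$ costs one query. Add to $H$ these queries for the symbols in $U'$. Now $H$ also determines $y|_U$, so every message symbol costs at most one further query. Moreover,
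\[ |H|\le\ell s\sqrt B+bf=O\!\left(\frac{k\log B}{\eta\sqrt B}\right). \]
For large $B_0$ this is at most $k/B^{1/3}\le\rho$, which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
It is shown in~\cite{RW18} that when $m=r$, the positions used to recover $x|_I$ depend only on $x|_I$. We use an approximate version of this fact: disjoint batches can share only a few positions.

Let $t=\lceil2/\delta\rceil\le3/\delta$ and $r=\lfloor k/t\rfloor\ge k/(2t)$. Fix disjoint sets $I_1,\dots,I_t\subseteq[k]$ of size $r$, and let $X_a$ be the span of the forms $x_v$ with $v\in I_a$.

For each $a$, choose disjoint recovery sets for $I_a$ one after another. As long as the sets chosen for $I_a$ cover at most $\delta n$ positions, treat these positions as erased and apply Definition~\ref{def:rbc} to get another set. After discarding redundant positions, each set consists of between $r$ and $r+\rho$ linearly independent forms whose span contains $X_a$. The process stops with at most $n/r$ sets, which together cover more than $\delta n$ positions.

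Let $W_a$ be the span of all positions chosen for $I_a$. Each set adds at most $\rho$ dimensions to $X_a$, so $\dim W_a\le r+\rho n/r$. Also $\dim(W_1+\dots+W_t)\ge tr$, because $W_a\supseteq X_a$. Hence
\[ \dim\Bigl(W_a\cap\sum_{a'\ne a}W_{a'}\Bigr)\le t\Bigl(r+\frac{\rho n}r\Bigr)-tr=\frac{t\rho n}r. \]
By linear independence, each recovery set for $I_a$ contains at most $t\rho n/r$ positions that were also chosen for another batch.

Suppose that $t\rho n/r\le r/2$. Then at least half of the positions chosen for $I_a$ were chosen for no other batch. Summing over $a$ gives more than $t\delta n/2\ge n$ distinct positions, a contradiction. Therefore
\[ n>\frac{r^2}{2t\rho}\ge\frac{k^2}{8t^3\rho}\ge\frac{\delta^3k^2}{216\rho}, \]
as required. \qed

\section{Proof of Theorem~\ref{thm:errors}}\label{sec:errors}
With errors, the decoder cannot see which views are good. We make two changes. We store the polynomials $P$ in a separate table, and we give each position a tag that depends on the index of the view, which the position does not reveal.

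\textbf{The code.} Let $K\in[k,2k)$ be a power of two, and regard $x$, padded with zeros, as a function on $Z$. Apply the construction of Lemma~\ref{lem:views} with $\beta=\eps/8$, so that $\Delta=\dim\cP\le k^{\eps/4}$. Choose $\tau_1,\dots,\tau_T\in\F$ so that no value occurs more than $\lceil T/q\rceil$ times. The codeword consists of three tables. The first is $E(x)$, and the second is
\[ E'(x)_\omega=\sum_{j=1}^T\tau_j\,x\bigl(z_j(\omega)\bigr). \]
By the proof of Lemma~\ref{lem:views}(i), for each view $V$ of index $i$ there are $P_V,P'_V\in\cP$ with
\begin{equation}\label{eq:tag}
\begin{aligned}
E(x)_{V(z)}&=x(z)+P_V(z),\\
E'(x)_{V(z)}&=\tau_i\,x(z)+P'_V(z).
\end{aligned}
\end{equation}
The coefficients of $P_V$ and $P'_V$, over all views $V$, form a vector $\pi$ that depends linearly on $x$. Its length is between $k$ and $k^c$, for some $c=c(\eps)$. The third table is the encoding of $\pi$ by the code of Lemma~\ref{lem:base}, with parameters $\eps/(4c)$ and $1/5$. Its rows have length at most $k^{\eps/4}$.

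The lengths of the three tables are powers of two. We make them equal by appending unused bits to the arrays $p$, and we let each view fix these bits. This does not change the polynomials that must be stored, and Lemma~\ref{lem:views}(i), (ii) and \eqref{eq:joint} remain true with $N$ equal to the common length. So $n=3N$ is polynomial in $k$, and there are at most $0.03N$ errors in total.

\textbf{Reading the polynomials.} To recover $\pi_v$, read the $v$th row of a random view of the third table. By Lemma~\ref{lem:views}(ii) and Markov's inequality, with probability at least $0.8$ at most a $1/5$ fraction of this row is corrupted. By $(\ast)$, the encodings of two vectors that differ in coordinate $v$ differ in more than a $1-\frac1q-\frac1{10}\ge\frac25$ fraction of the row. So in this case any encoding nearest to the received row gives the correct value of $\pi_v$. Taking the majority of $O(\log k)$ trials reduces the failure probability to $k^{-3}$.

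Put $u=\lceil30\ln k\rceil$. It follows that for any $u$ views $V$ we can recover all of the polynomials $P_V,P'_V$, with failure probability at most $1/k$, using
\[ 2u\Delta\cdot k^{\eps/4}\cdot O(\log k)\le k^\eps/2 \]
nonadaptive queries.

\textbf{Proof of (a).} Choose a random view $V$ and recover $P_V$. For each request $z$, read position $V(z)$ of the first table and subtract $P_V(z)$. By \eqref{eq:tag} and Lemma~\ref{lem:views}(ii), the result is wrong with probability at most $0.03+1/K+1/k<0.1$.

\textbf{Proof of (b).} Choose a pool of $u$ independent random views and recover their polynomials. Then serve the requests in turn. A \emph{trial} for the request $z$ picks a random view $V$ from the pool, of index $i$ say, and reads position $V(z)$ in the first two tables. It subtracts $P_V(z)$ and $P'_V(z)$ to get values $y$ and $y'$. If $y'=\tau_iy$, it outputs $y$ and we move to the next request; otherwise we try again. We give up after $\lfloor3r/2+k^\eps/4\rfloor$ trials in total, so at most $3r+k^\eps$ queries are made.

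At a cost of $1/k$ in the failure probability, we may analyze this procedure with the true polynomials in place of the recovered ones. Let $e_\omega$ and $e'_\omega$ be the additive errors at position $\omega$ of the first two tables. By \eqref{eq:tag}, a trial outputs a wrong value only if $\omega=V(z)$ satisfies
\begin{equation}\label{eq:fool}
e_\omega\ne0\quad\text{and}\quad e'_\omega=\tau_ie_\omega.
\end{equation}
For each $\omega$, this holds for at most $\lceil T/q\rceil\le8$ indices $i$, since $T=K^3\le8k^3\le 8q$. By \eqref{eq:joint}, for fixed $z$ a random view satisfies \eqref{eq:fool} with probability at most $8N\cdot K/(TN)=8/K^2$. So, except with probability $8u/K$, no view in the pool satisfies \eqref{eq:fool} for any $z$, and no wrong value is ever output.

It remains to bound the probability of giving up. For fixed $z$ and a random view, position $V(z)$ is corrupted in one of the two tables with probability at most $0.03+1/K\le0.04$. By Hoeffding's inequality and a union bound, except with probability $k\exp(-2(0.21)^2u)\le1/k$, every request is uncorrupted in at least $3/4$ of the views in the pool. Each trial then produces an output with probability at least $3/4$, whatever happened before. We need $r$ outputs, which is at most $2/3$ of the number of trials allowed. By Hoeffding's inequality again, we give up with probability $\exp(-\Omega(k^\eps))$. The total failure probability is $O((\log k)/k)$. \qed

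\section{Conclusion}
We set out to learn whether many requests can be served at constant cost each, by a code of polynomial length. With exactly $r$ queries, Ramakrishnan and Wootters showed that a constant fraction of erasures is out of reach until the batch is nearly the whole message. We have shown that $k^\eps$ additional queries remove this obstacle for every $r$. We have also shown that over large fields, a similar construction handles errors.

Three questions remain. The first is the right exponent in Theorem~\ref{thm:main}. Our length for $\rho=k^\eps$ is $k^{C}$ with $C=2^{O(\eps^{-1}\log(2/\eps))}$, while Theorem~\ref{thm:lower} gives only $\Omega(k^{2-\eps})$. The second is whether hints of size $k^{o(1)}$ are possible at polynomial length; hints of constant size would give constant-query LDCs of polynomial length. The third is whether Theorem~\ref{thm:errors}(b) holds over $\F_2$, where repeating the decoder of part (a) and taking majorities costs an extra factor of $O(\log r)$.

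\end{document}
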